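# A one-step proof of the L¹-convergence of smoothing densities in non-parametric state space models

Claude

*Autonomous unpublished manuscript*

**Abstract** Monbet, Ailliot and Marteau bounded the L¹ error of plug-in smoothing densities, uniformly in time, by a constant times the sup-norm errors of the estimated transition and emission densities. They assume that the transition density and the integrated likelihood are bounded above and away from zero. Under these assumptions we derive their bound from one elementary inequality, which is preserved by each step of the unnormalised recursions in either direction of time. The bound holds for estimates of arbitrary sign once their errors are below an explicit threshold, and for non-negative estimates whenever the recursions are defined.

**Keywords** Filtering · Smoothing · State space models · Non parametric density estimation · Invariant cone

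## 1 Introduction

When the transition and emission densities of a state space model are unknown, the hidden states are reconstructed by running the filtering and smoothing recursions with estimates in their place. Each step then commits an error. Monbet et al. (2007, Theorems 1 and 2) showed that, under the two-sided bounds $[\mathcal A]$ below and for a long enough learning sequence, these errors do not accumulate.

Their proof rests on four propositions: an error bound and a forgetting property for the forward operator, and the same pair for the backward operator. Forgetting for the filter is quoted from Künsch (2001). The local errors are summed forward in time, the result is inserted in the backward operator, and the errors are summed again.

Telescoping sums and forgetting also underlie the smoothing bounds of De Castro et al. (2017) for finite state spaces. They underlie the filtering bounds of Le Gland and Oudjane (2004) as well, and those of Del Moral and Gerber (2026), who allow non-compact models at the price of a logarithmic factor. Gloaguen et al. (2022) bound the bias of smoothed additive functionals under strong mixing.

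The proof given here is a single induction. The smoothing density is proportional to the product of a forward function, a likelihood and a backward function. We show that the property

$$c\,u\le \hat u\le(1+\delta)\,c\,u\quad\text{for some } c>0,$$

where $u$ is the forward or backward function and $\hat u$ its estimate, passes from one step to the next *with the same* $\delta$. Multiplying the two inequalities gives the theorem. There is no forgetting theorem, no sum of propagated errors, no preliminary bound for the filter and no separate study of the backward pass.

The ingredients have a long history. The product formula is that of Baum et al. (1970). Comparing functions up to a scalar is the idea of Hilbert's projective metric (Birkhoff 1957), used in filtering by Atar and Zeitouni (1997) and Le Gland and Oudjane (2004). Our Lemma 1 is Doeblin's classical argument, and is an elementary relative of the inequality of Hopf (1963). That a strictly invariant cone survives non-positive perturbations is familiar from spectral theory (see Rugh 2010).

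The closest work in spirit is that of Ihler et al. (2005) on belief propagation. They measure the error of a message by the range of its ratio to the exact message, contract this range along edges, and multiply at vertices. Such bounds take positive multiplicative errors as input, whereas here the ratio of the estimated to the true likelihood may be unbounded or negative. Our contribution is to assemble these ideas into one invariance statement, placed just after a transition, where an additive error of either sign has become a small relative one. This also covers higher-order kernels, for which the estimated filter need not be a probability density.

Section 2 sets out the problem. Section 3 contains the whole proof of the smoothing theorem, and Sect. 4 adds an error on the initial density. Both sections are deterministic and quote no outside result. Section 5 recovers the rates for kernel estimates on spaces without boundary.

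## 2 Problem statement

### 2.1 State space model

The state process $\{S_t\}$ is a Markov chain on $\mathcal S$ with transition density $a(s|s')$ with respect to a finite measure $\mu$. Given the states, the observations $Y_t\in\mathcal Y$ are independent, and $Y_t$ has density $b(\cdot|S_t)$. Integrals and the norm $\|\cdot\|_1$ on $\mathcal S$ refer to $\mu$, and "pdf" means probability density function. As in Monbet et al. (2007), we assume

$[\mathcal A]$

1. $0<\kappa_a^-\le a(s|s')\le\kappa_a^+<\infty$ for all $s,s'\in\mathcal S$.
2. $0<\kappa_b^-\le\int b(y|s)\,\mu(ds)\le\kappa_b^+<\infty$ for all $y\in\mathcal Y$.

We write $C=\kappa_a^+/\kappa_a^-\ge1$ and $\rho=1-1/C$.

### 2.2 Filtering and smoothing recursions

Fix observations $y_1^T=(y_1,\dots,y_T)$ and an initial pdf $f_{0|0}$, and put $g_t=b(y_t|\cdot)$ for $t\ge1$. The prediction and filtering densities satisfy

$$f_{t|t-1}(x)=\int a(x|s)f_{t-1|t-1}(s)\,\mu(ds),\qquad f_{t|t}=\frac{g_t\,f_{t|t-1}}{\int g_t\,f_{t|t-1}}. \tag{1}$$

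The smoothing densities are computed downwards from $f_{T|T}$ by

$$f_{t|T}(x)=f_{t|t}(x)\int a(s|x)\,\frac{f_{t+1|T}(s)}{f_{t+1|t}(s)}\,\mu(ds). \tag{2}$$

### 2.3 Non parametric estimates

Let $\hat a$ and $\hat b$ be measurable real functions, for instance the kernel estimates of Sect. 5. They need not be non-negative or integrate to one. Running (1) and (2) with $\hat a$, $\hat g_t=\hat b(y_t|\cdot)$ and an initial pdf $\hat f_{0|0}$ defines $\hat f_{t|T}$, provided no denominator vanishes. Set

$$r_a=\sup|\hat a-a|,\qquad r_b=\sup|\hat b-b|,\qquad \varepsilon=\max\Big(\frac{r_a}{\kappa_a^-},\ \frac{\mu(\mathcal S)\,r_b}{\kappa_b^-}\Big),\qquad \delta=18\,C^3\varepsilon .$$

All that we use about the estimates is

$$|\hat a-a|\le\varepsilon a,\qquad \int|\hat g_t-g_t|\le\varepsilon\int g_t. \tag{3}$$

## 3 L¹ convergence of the smoothing densities

### 3.1 Product form of the recursions

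Put $g_0=f_{0|0}$. Define the forward and backward functions by $u_0=1$, $v_T=1$ and

$$u_{t+1}(x)=\int a(x|s)\,g_t(s)\,u_t(s)\,\mu(ds),\qquad v_{t-1}(x)=\int a(s|x)\,g_t(s)\,v_t(s)\,\mu(ds). \tag{4}$$

Let $z_t=\int g_tu_t$. By induction, (1) gives $f_{t|t}=g_tu_t/z_t$ and $f_{t+1|t}=u_{t+1}/z_t$. Moreover,

$$f_{t|T}=\frac{g_tu_tv_t}{z_T},\qquad z_T=\int g_tu_tv_t. \tag{5}$$

Indeed, both identities hold at $t=T$. If they hold at $t+1$, then $f_{t+1|T}/f_{t+1|t}=g_{t+1}v_{t+1}z_t/z_T$, so (2) gives the first identity at $t$. Fubini's theorem gives the second.

Define $\hat u_t,\hat v_t,\hat z_t$ in the same way, with $\hat g_0=\hat f_{0|0}$. The computation above does not depend on signs. Hence, if the functions $\hat u_t$ and the numbers $\hat z_t$ never vanish, the estimated recursions are well defined and satisfy (5) with hats.

### 3.2 One step of the recursions

Both recursions in (4) apply operators of the form

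$$Lu(x)=\int k(x,s)\,g(s)\,u(s)\,\mu(ds),\qquad \kappa_a^-\le k\le\kappa_a^+,\quad g\ge0,\quad 0<\int g<\infty .$$

For every bounded $p\ge0$,

$$\kappa_a^-\int gp\ \le\ Lp\ \le\ \kappa_a^+\int gp. \tag{6}$$

**Lemma 1** *Let $u$ be positive and bounded, and let $cu\le u'\le(c+\ell)u$ for constants $c$ and $\ell\ge0$. Then $c'Lu\le Lu'\le(c'+\rho\ell)Lu$ for some constant $c'\ge c$.*

*Proof of Lemma 1* By (6), every bounded $p\ge0$ satisfies $Lp\ge m(p)Lu$, where $m(p)=\int gp\,/\,(C\int gu)$. Apply this to $p=u'-cu$ and to $q=(c+\ell)u-u'$:

$$(c+m(p))\,Lu\ \le\ Lu'\ \le\ (c+\ell-m(q))\,Lu .$$

Since $m(p)+m(q)=\ell/C$, we may take $c'=c+m(p)$. □

Call a pair of bounded positive functions $(u,\hat u)$ *close* if

$$\sup u\le C\inf u\qquad\text{and}\qquad cu\le\hat u\le(1+\delta)\,cu\quad\text{for some }c>0 .$$

Let $\hat L$ be defined like $L$ from functions $\hat k,\hat g$ which satisfy, as in (3), $|\hat k-k|\le\varepsilon k$ and $\int|\hat g-g|\le\varepsilon\int g$.

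**Proposition 1** *If $\delta\le1$ and $(u,\hat u)$ is close, then $(Lu,\hat L\hat u)$ is close.*

*Proof of Proposition 1* By (6), $Lu$ is bounded and positive, and $\sup Lu\le C\inf Lu$. Rescale $\hat u$ so that $u\le\hat u\le(1+\delta)u$. Then $\sup\hat u\le2C\inf u$. As $\varepsilon\le1$, we have $|\hat k\hat g-kg|\le\kappa_a^+(\varepsilon g+2|\hat g-g|)$. Therefore

$$|\hat L\hat u-L\hat u|\ \le\ (2C\inf u)\;3\varepsilon\kappa_a^+\int g\ \le\ 6C\varepsilon\kappa_a^+\int gu\ \le\ \eta\,Lu,\qquad \eta=6C^2\varepsilon=\frac{\delta}{3C}.$$

Since $\rho\delta=\delta-3\eta$, Lemma 1 gives $c\ge1$ with $cLu\le L\hat u\le(c+\delta-3\eta)Lu$. Adding the two estimates,

$$(c-\eta)\,Lu\ \le\ \hat L\hat u\ \le\ (c+\delta-2\eta)\,Lu\ \le\ (1+\delta)(c-\eta)\,Lu .$$

The last inequality uses $c\ge1$ and $\delta\le1$. Finally $c-\eta\ge2/3>0$. □

### 3.3 Convergence of the smoothing densities

**Theorem 1** *Assume $[\mathcal A]$ and $\hat f_{0|0}=f_{0|0}$, and let $K=180\,C^3\max(1/\kappa_a^-,\ \mu(\mathcal S)/\kappa_b^-)$. If $\delta\le1$, the estimated recursions are well defined, and for all $T\ge1$, $t\in\{1,\dots,T\}$ and $y_1^T\in\mathcal Y^T$,*

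$$\|\hat f_{t|T}-f_{t|T}\|_1\ \le\ 10\,\delta\ \le\ K(r_a+r_b).$$

*If $\delta>1$, the same bound holds whenever $\hat f_{t|T}$ is defined and is a pdf.*

This is Theorem 2 of Monbet et al. (2007), with an explicit constant. They state it for uniformly consistent estimates, under the standing convention that the learning sequence is long enough. The condition $\delta\le1$ says how long is enough. For non-negative $\hat a$ and $\hat b$ the recursions produce pdfs whenever they are defined, so no threshold is needed.

For signed estimates some threshold is unavoidable. On $[0,1]$, take $a=\hat a=b=1$ and $\hat b(y|s)=\lambda+\cos2\pi s$ with $0<\lambda\le 1$. Then $r_b\le2$, while $\|\hat f_{1|1}-f_{1|1}\|_1=2/(\pi\lambda)$.

*Proof of Theorem 1* Two pdfs are at distance at most $2$, which settles the case $\delta>1$.

Let $\delta\le1$. The pair $(1,1)$ is close, so by Proposition 1 all the pairs $(u_t,\hat u_t)$ and $(v_t,\hat v_t)$ are close. Since $(1+\delta)^2\le1+3\delta\le4$, there are positive multiples $w$ of $u_tv_t$ and $\hat w$ of $\hat u_t\hat v_t$ such that

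$$g_tw=f_{t|T},\qquad w\le\hat w\le(1+3\delta)w,\qquad \sup\hat w\le4C^2\inf w .$$

By (3) and $\int g_tw=1$, we have $\int|\hat g_t-g_t|\,\hat w\le4C^2\varepsilon\le\delta/3$. Hence

$$m:=\int\hat g_t\hat w\ \ge\ 1-\frac\delta3\ \ge\ \frac23,\qquad e:=\|\hat g_t\hat w-f_{t|T}\|_1\ \le\ \frac\delta3+3\delta .$$

The number $m$ is a positive multiple of $\hat z_T$, so $\hat z_T>0$. As $T$ is arbitrary and every $\hat u_t$ is positive, the estimated recursions are well defined, and (5) gives $\hat f_{t|T}=\hat g_t\hat w/m$. Since $|m-1|\le e$,

$$\|\hat f_{t|T}-f_{t|T}\|_1\ \le\ \frac{e+|m-1|}{m}\ \le\ 3e\ \le\ 10\,\delta. \qquad\square$$

## 4 Convergence with an estimated initial density

The filtering theorem of Monbet et al. (2007) allows $\hat f_{0|0}\ne f_{0|0}$. Lemma 1 handles this case too, for filtering and smoothing together.

**Theorem 2** *Assume $[\mathcal A]$, and let $f_{0|0}$ and $\hat f_{0|0}$ be any pdfs. Let $1\le t\le T$ and $y_1^T\in\mathcal Y^T$. If $\delta\le1$, or if $\hat f_{t|T}$ is defined and is a pdf, then*

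$$\|\hat f_{t|T}-f_{t|T}\|_1\ \le\ K(r_a+r_b)+\frac C2\,\rho^{\,t}\,\|\hat f_{0|0}-f_{0|0}\|_1 .$$

Taking $T=t$ gives Theorem 1 of Monbet et al. (2007), where the last term has the larger coefficient $C(1-C^{-2})^t$.

*Proof of Theorem 2* Let primes denote the exact recursions started from $\hat f_{0|0}$. Theorem 1 bounds $\|\hat f_{t|T}-f'_{t|T}\|_1$ by $K(r_a+r_b)$, so it remains to compare $f'_{t|T}$ with $f_{t|T}$. This comparison is symmetric in the two initial densities, so we may assume $m:=z'_T/z_T\ge1$.

Let $\Delta=\|\hat f_{0|0}-f_{0|0}\|_1$. The difference $\hat f_{0|0}-f_{0|0}$ has integral zero, so we may subtract $(\kappa_a^++\kappa_a^-)/2$ from $a$ when computing $u_1'-u_1$. As $u_1\ge\kappa_a^-$, this gives

$$|u'_1-u_1|\le\tfrac12(\kappa_a^+-\kappa_a^-)\Delta\le\tfrac12C\rho\,\Delta\,u_1 .$$

By Lemma 1, the ratio $R=u'_t/u_t$ takes its values in an interval of length $C\rho^t\Delta$. By (5), $f'_{t|T}=Rf_{t|T}/m$ and $m=\int Rf_{t|T}$. The mean absolute deviation of a random variable is at most half the length of its range, so

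$$\|f'_{t|T}-f_{t|T}\|_1\le\int|R-m|\,f_{t|T}\le\tfrac12C\rho^t\Delta. \qquad\square$$

## 5 Application to kernel estimates

Theorems 1 and 2 hold for each realisation of the estimates, so any almost sure rate for $r_a+r_b$ passes to the smoothing densities. Monbet et al. (2007, Lemma 1) obtain such rates from the work of Liebscher (see Liebscher 2001). For completeness we prove them directly. Nothing in this section is used above.

### 5.1 Hypotheses

Let $f$, $q_1$ and $q_2$ be the stationary densities of $S_k$, $(S_{k-1},S_k)$ and $(Y_k,S_k)$. These vectors have dimensions $d_1=d$, $d_2=2d$ and $d_3=d+d'$. Both components are observed up to time $n$, from an arbitrary initial law. If $X_k$ is the $i$-th of the three vectors, its density is estimated by

$$n^{-1}h_i^{-d_i}\sum_{k\le n}K_i\big((x-X_k)/h_i\big),$$

where the sum starts at $k=2$ for $i=2$ and at $k=1$ otherwise. This defines $\hat f,\hat q_1,\hat q_2$. Put

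$$\hat a(s|s')=\hat q_1(s',s)/\hat f(s'),\qquad \hat b(y|s)=\hat q_2(y,s)/\hat f(s),$$

with the value $0$ when the denominator is at most $\gamma/n$, for a fixed $\gamma>0$. We assume the following for an integer $\zeta\ge2$.

$[\mathcal B]$ $\mathcal S$ and $\mathcal Y$ are flat tori with Lebesgue measure, and $f,q_1,q_2$ have bounded partial derivatives up to order $\zeta$.

$[\mathcal K(\zeta)]$ Each $K_i$ is Lipschitz, is supported in $[-1,1]^{d_i}$, has integral $1$, and has vanishing moments of orders $1,\dots,\zeta-1$.

$[\mathcal H]$ $h_i=\mathrm{const}\cdot(\log n/n)^{1/(2\zeta+d_i)}$.

Monbet et al. (2007) simulate on the circle, but their hypotheses do not exclude boundaries. Some such condition is needed for these estimates to be uniformly consistent: on $[0,1]$, with $a=b=1$ and symmetric product kernels, $\hat a(0|\frac12)\to\frac12$. The restriction concerns only the rates below, and not Theorems 1 and 2.

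### 5.2 Rates of convergence

We use the inequality of Freedman (1975, Theorem 1.6). If martingale differences $\xi_k$ satisfy $|\xi_k|\le B$ and their conditional variances sum to at most $V$, then for $\lambda>0$,

$$P\Big(\Big|\sum_k\xi_k\Big|\ge\lambda\Big)\le2\exp\Big(-\frac{\lambda^2}{2(V+B\lambda)}\Big). \tag{7}$$

**Lemma 2** *Under $[\mathcal A]$, $[\mathcal B]$, $[\mathcal K(\zeta)]$ and $[\mathcal H]$, almost surely $r_a=O(h_2^\zeta)$ and $r_b=O(h_3^\zeta)$.*

*Proof of Lemma 2* Fix $i$. Write $h=h_i$ and $D=d_i$, let $q$ be the stationary density of $X_k$, and let $\hat q$ be its estimate. Let $\mathcal F_k$ be generated by the process up to time $k$.

Apply Lemma 1 repeatedly to the forward operator with $g=1$, starting from $u=f$ and $u'=a(\cdot|s)\in[0,Cf]$. The ratio of the $j$-step transition density to $f$ then lies in an interval of length $C\rho^{j-1}$. This interval contains $1$, because both are pdfs. So for $j\ge2$ the density of $X_k$ given $\mathcal F_{k-j}$ differs from $q$ by at most $C\rho^{j-2}q$.

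Fix $x$, and put $\phi=h^{-D}K_i((x-\cdot)/h)$ and $\psi_k=\phi(X_k)-\int\phi q$. With deterministic constants independent of $x,k,j,n$,

$$\psi_k=O(h^{-D}),\qquad E[\psi_k^2|\mathcal F_{k-2}]=O(h^{-D}),\qquad E[\psi_k|\mathcal F_{k-j}]=O(\rho^{j-2}).$$

Following the martingale approximation of Gordin (1969), set

$$G_k=\sum_{j\ge1}E[\psi_{k+2j}|\mathcal F_k]=O(1),\qquad \xi_k=\psi_k+G_k-G_{k-2}\quad(k\ge2).$$

Then $E[\xi_k|\mathcal F_{k-2}]=0$, and by telescoping

$$\hat q(x)-\int\phi q=\frac1n\sum_{k=2}^n\xi_k+O\Big(\frac1{nh^D}\Big).$$

By $[\mathcal H]$, $nh^{2\zeta+D}$ is a constant multiple of $\log n$, so the remainder is $o(h^\zeta)$. Apply (7) to even and odd $k$ separately, with $B=O(h^{-D})$, $V=O(nh^{-D})$ and $\lambda=Anh^\zeta$. There is $c>0$ such that, for each $A>0$ and all large $n$, uniformly in $x$,

$$P\Big(\Big|\hat q(x)-\int\phi q\Big|>3Ah^\zeta\Big)\le4n^{-cA^2}.$$

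The function $x\mapsto\hat q(x)-\int\phi q$ has Lipschitz constant $O(h^{-D-1})$, and a grid of mesh $h^{\zeta+D+1}$ has polynomially many points in $n$. For $A$ large, a union bound and the Borel–Cantelli lemma show that this function is almost surely $O(h^\zeta)$, uniformly in $x$. Taylor's formula and the vanishing moments give $\int\phi q-q(x)=O(h^\zeta)$ uniformly. Thus $\sup|\hat q-q|=O(h^\zeta)$ almost surely.

The rates pass to the quotients $\hat a$ and $\hat b$, because $f\ge\kappa_a^-$, the densities $q_1,q_2$ are bounded, and $h_1=O(\min(h_2,h_3))$. □

In particular, almost surely $\delta\le1$ for all large $n$, and Theorem 1 gives the following.

**Corollary 1** *Under the hypotheses of Lemma 2, with $\hat f_{0|0}=f_{0|0}$, almost surely the estimated recursions are well defined for all large $n$, and*

$$\sup_{T\ge1}\ \max_{1\le t\le T}\ \sup_{y_1^T}\ \|\hat f_{t|T}-f_{t|T}\|_1=O\Big(\Big(\frac{\log n}{n}\Big)^{\zeta/(2\zeta+d+\max(d,d'))}\Big).$$
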